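# Sample-Optimal Differentially Private Equivalence Testing for Continuous Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constant factors, how many samples are needed to test under differential privacy (DP) whether two distributions on the real line are equal or $\alpha$-far in $\mathcal A_k$-norm. The characterization covers every pair of sample sizes, arbitrarily small error probability, and both pure and approximate DP. For equal sample sizes and constant error, it improves the tester of Omer and Sheffet polynomially at high privacy, removes all of its logarithmic factors, and achieves pure DP. For unequal sample sizes, the optimal bound contains a logarithmic factor that we prove necessary. As a result, private identity testing in $\mathcal A_k$-norm is harder than private identity testing on $k$ points, although the two problems have the same complexity without privacy. Our tester slides windows of all dyadic lengths over the sorted sample, has constant global sensitivity, and runs in near-linear time.

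## 1 Introduction

Deciding whether two groups of measurements follow the same law is a basic statistical task. When the measurements describe people, one would like the decision to satisfy differential privacy [13]. The cost of this requirement is well understood on finite domains, but many measurements are real numbers.

On the real line no finite sample suffices for testing in total variation. A standard substitute is the $\mathcal A_k$-norm,
$$\|\mathcal P-\mathcal Q\|_{\mathcal A_k}=\sup\sum_{j=1}^k|\mathcal P(I_j)-\mathcal Q(I_j)|,$$
where the supremum is over partitions of $\mathbb R$ into $k$ intervals. Diakonikolas, Kane and Nikishkin [11] showed that, without privacy, distinguishing $\mathcal P=\mathcal Q$ from $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$ takes $\Theta(k^{4/5}/\alpha^{6/5}+\sqrt k/\alpha^2)$ samples.

**Baseline.** Omer and Sheffet [19] gave an $(\epsilon,\delta)$-DP tester for this problem. It has error $1/3$, requires $\delta>0$, and draws
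$$\tilde O\left(\frac{k^{4/5}}{\alpha^{6/5}}+\frac{\sqrt k}{\alpha^2}+\frac{k^{2/3}}{\alpha\epsilon^{1/3}}+\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{\sqrt k}{\alpha\epsilon}\right)\tag{1}$$
samples from each distribution. They left a gap between (1) and the known lower bounds. Their result also does not determine the price of a small error probability, or the savings available when one sample is much larger than the other.

**Our Results.** We settle these questions together. The tester receives $n$ samples from $\mathcal P$ and $m\le n$ samples from $\mathcal Q$, and may err with probability $\beta$. Throughout, $k\ge2$, $0<\alpha\le1/8$, $0<\epsilon\le1$, $0\le\delta\le1/3$ and $0<\beta\le1/3$. Put
$$L=\ln\frac1\beta,\qquad \Lambda=\frac1\epsilon\ln\left(1+\frac1{\beta+\delta/\epsilon}\right),\qquad \ell=\ln\left(2+\min\left\{\frac1\alpha,\frac k\Lambda\right\}\right).$$
Under pure DP, $\Lambda=\Theta(L/\epsilon)$. Define
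$$m^*=\underbrace{\frac{\sqrt{kL}+L}{\alpha^2}}_{m_1}+\underbrace{\frac{k^2\sqrt L}{n^{3/2}\alpha^3}}_{m_2}+\underbrace{\frac{k\sqrt\Lambda}{\sqrt n\,\alpha^{3/2}}}_{m_3}+\underbrace{\frac{\ell\sqrt{k\Lambda}}{\alpha}}_{m_4}+\underbrace{\frac{k^{1/3}\Lambda^{2/3}}{\alpha^{4/3}}}_{m_5}+\underbrace{\frac\Lambda\alpha}_{m_6}.$$

**Theorem 1.** *There are absolute constants $C_1,c_1>0$ such that the following holds for all $n\ge m$.*

*(a) If $m\ge C_1m^*$, then there is an $(\epsilon,\delta)$-DP equivalence tester with error $\beta$. It performs $O(n\log n)$ arithmetic operations.*

*(b) If $m\le c_1m^*$, then no $(\epsilon,\delta)$-DP equivalence tester has error $\beta$. This holds even if the sample from $\mathcal P$ is public and both distributions have densities.*

Setting $n=m$ and noting that $m_4=O((k^{2/3}\Lambda^{1/3}+\Lambda)/\alpha)$ gives the balanced case.

**Corollary 2.** *With equal sample sizes, the sample complexity is*
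$$\Theta\left(\frac{k^{4/5}L^{1/5}}{\alpha^{6/5}}+\frac{\sqrt{kL}+L}{\alpha^2}+\frac{k^{2/3}\Lambda^{1/3}}{\alpha}+\frac{k^{1/3}\Lambda^{2/3}}{\alpha^{4/3}}+\frac\Lambda\alpha\right).$$

For $\beta=1/3$, this replaces the last term of (1) by $1/(\alpha\epsilon)$, removes the logarithms, and allows $\delta=0$. For example, at constant $\alpha$ and $\epsilon=1/k$ the bound drops from $\tilde O(k^{3/2})$ to $\Theta(k)$. The other end of the trade-off is identity testing.

**Corollary 3.** *When $\mathcal P$ is known, the worst-case sample complexity is $\Theta(m_1+m_4+m_5+m_6)$.*

The factor $\ell$ in $m_4$ has no counterpart on a domain of size $k$. Take $\alpha=k^{-1/4}$, $\epsilon=k^{-1/2}$, $\delta=0$ and $\beta=1/3$. Private identity testing on $k$ points then takes $\Theta(k)$ samples [1], whereas in $\mathcal A_k$-norm it takes $\Theta(k\log k)$. Without privacy, both problems have complexity $\Theta(\sqrt k/\alpha^2)$ [12].

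**Our Algorithm.** Like [11, 19], we sort the pooled sample and record which distribution each point came from. Changing one datapoint moves one label in this string. If the string is cut into bins, the move can shift every bin, which [19] handle by randomizing the bin boundaries. We instead average a Lipschitz function over *all* windows of a given length. The effect of the shift then telescopes, and the global sensitivity is $3$ at every length.

The main work is to show that the windows detect the discrepancy with only a constant-factor loss. If no window length gives a large signal, we obtain a bound on the modulus of continuity of the difference of the two CDFs. A chaining argument then bounds the $\mathcal A_k$-norm. Chaining is wasteful for large discrepancies on very short intervals, so we detect those with a separate scan statistic.

**Applications.** Theorem 1 gives pure-DP testers in $L_1$ distance for the structured families considered in [11, 19]. It also gives a tester that needs neither $k$ nor $\alpha$ as input. See Section 5.

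### 1.1 Related Work

On finite domains, optimal non-private testers are known for uniformity [20], closeness [7], unequal sample sizes [5, 10] and small error probability [8, 9]. Private testers were developed in [1, 2, 3, 6, 22], and [2] treats unequal sample sizes. For continuous data, Awan and Wang [4] study private Kolmogorov–Smirnov-type tests, and Lee, Kim and Park [18] study private Wasserstein testing. Kim [17] obtains sharp private two-sample rates for Hölder densities. There, a fixed grid of bins suffices and only the smaller sample size matters. To our knowledge, (1) is the best published bound for private $\mathcal A_k$ equivalence testing.

Several of our tools have earlier sources. Our shortest window gives essentially the runs statistic of Wald and Wolfowitz [21], which is also used in [11, 19]. Longer windows are related to spacing-frequency statistics [16]. Bounding the mean of a hinge function through its second derivative follows [9]. The chaining is in the style of Garsia, Rodemich and Rumsey [14].

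**Comparison to Existing Lower Bounds.** The term $m_1$ is due to [9]. For constant $\beta$, the terms $m_5$, $m_6$ and $\sqrt{k\Lambda}/\alpha$ are due to Acharya, Sun and Zhang [1], whose coupling method we use. For $n=m$ and constant $\beta$, the term $m_2$ is due to [11]. We extend it using their Ramsey reduction and the heavy-and-light construction of [10]. The term $m_3$ and the factor $\ell$ come from different constructions, given in Section 4. In particular, $m_3$ shows that the term $k^{2/3}/(\alpha\epsilon^{1/3})$ in (1) is necessary.

## 2 Preliminaries

**Equivalence (Closeness) Testing.** A tester has error $\beta$ if, with probability at least $1-\beta$, it outputs NULL when $\mathcal P=\mathcal Q$ and ALT when $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$. Our upper bound allows arbitrary distributions on $\mathbb R$, including ones with atoms.

**Differential Privacy.** The sample sizes are public, and two inputs are neighbors if they differ in one record of one sample. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. The global sensitivity of a statistic is its largest change between neighbors.

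**Fact 4.** *There is a noise variable $\zeta$ with $\Pr[|\zeta|>6\Lambda]\le\beta/2$ such that $Z+\zeta$ is $(\epsilon,\delta)$-DP for every statistic $Z$ of global sensitivity at most $3$.*

*Proof.* If $\delta\le\epsilon\beta$, use $\mathrm{Lap}(3/\epsilon)$ [13], and note that $\ln(2/\beta)\le2\ln(1+\frac1{2\beta})\le2\epsilon\Lambda$. Otherwise, condition this noise on $|\zeta|\le\frac3\epsilon\ln(1+\frac{e^\epsilon-1}{2\delta})$. This truncated Laplace mechanism is $(\epsilon,\delta)$-DP [15], and the truncation point is at most $\frac6\epsilon\ln(1+\frac\epsilon{2\delta})\le6\Lambda$. ∎

**Poisson Processes.** Write $\sum f$ for the sum of $f$ over a Poisson process, and $\int f$ for its mean. The identity $\mathbb Ee^{\sum f}=\exp\int(e^f-1)$ and Markov's inequality give the following.

**Proposition 5.** *(i) If $|f|\le1$, the total intensity is $N$ and $0<x\le N$, then $\Pr[\sum f<\int f-2\sqrt{Nx}]\le e^{-x}$.*

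*(ii) If $0\le f\le d$, then $\Pr[\sum f<\frac12\int f-dx]\le e^{-x}$ for all $x>0$.*

**Misc.** The letters $C,c$ and the symbols $\lesssim,\gtrsim$ stand for absolute constants that do not depend on $C_1$. We write $a\ll b$ if $a/b$ is at most a quantity that depends only on $C_1$ and tends to $0$ as $C_1\to\infty$.

## 3 Private Equivalence Testing for Continuous Distributions

This section proves Theorem 1(a). Given $\theta\le1/2$ and a window length $w\ge2$, let $b=\lfloor(w-1)\theta\rfloor$ and define
$$\Psi(p)=\mathbb E\,(\mathrm{Bin}(w,p)-b-1)_+,\qquad \phi_w(s)=(s-b-1)_+-\Psi(\theta)-\Psi'(\theta)\left(\frac sw-\theta\right).$$
Since $\Psi'(\theta)/w=\Pr[\mathrm{Bin}(w-1,\theta)>b]\in[0,1]$, the function $\phi_w$ is $1$-Lipschitz. The algorithm uses a small constant $c_0\le1$ and a large constant $A$. Both are fixed in Section 3.2.2, before $C_1$ is chosen.

---

**Algorithm 1** Sliding-Window Equivalence Tester

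1. Replace $n$ by $\min\{n,\max\{m,\lceil k/\alpha\rceil\}\}$, and set
$$N=\frac{n+m}2,\qquad\theta=\frac m{n+m},\qquad d=\frac{m\alpha}{24k},\qquad r=\max\left\{\frac d{4\theta},\frac{c_0kd^4}m\right\}.$$
Let $J$ be the least positive integer with $2^J\ge2N/k$. For $1\le j\le J$, set
$$V_j=m\min\{1,\theta2^j\},\qquad L_j=L+\min\{j,J+1-j\},\qquad\tau_j=\sqrt{V_jL_j}.$$
2. Draw $n'\sim\mathrm{Poi}(n/2)$ and $m'\sim\mathrm{Poi}(m/2)$. If $n'>n$ or $m'>m$, set $Z=0$ and go to Step 6.
3. Sort together the first $n'$ points from $\mathcal P$ and the first $m'$ points from $\mathcal Q$, breaking ties by independent uniform tags in $[0,1]$. Let $M=n'+m'$. Set $y_i=1$ if the $i$-th point came from $\mathcal Q$, and $y_i=0$ otherwise. Append independent $\mathrm{Ber}(\theta)$ labels $y_{M+1},\dots,y_{M+2^J}$.
4. *(Windows.)* For each $j\le J$, with $w=2^j$, compute
$$T_j=\frac1w\sum_{i=1}^M\phi_w(S_i),\qquad S_i=y_{i+1}+\dots+y_{i+w}.$$
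Set $Z=\max_j(T_j-A\tau_j)$.
5. *(Scan, run only if $r>d/(4\theta)$.)* Let $\sigma(I)=\sum_{i\in I}(\frac12-y_i)$. Compute
$$U=\max_{\mathcal I}\sum_{I\in\mathcal I}\left(\sigma(I)-\frac d{16}\right),$$
where $\mathcal I$ ranges over families of disjoint intervals in $\{1,\dots,M\}$, each of length at most $\lceil r\rceil$. Replace $Z$ by $\max\{Z,U-kd/100\}$.
6. Draw $\zeta$ as in Fact 4. Return ALT if $Z+\zeta>6\Lambda$, and NULL otherwise.

---

Each of the $O(\log n)$ statistics $T_j$ takes $O(n)$ operations using prefix sums. The scan is a dynamic program over prefixes with a sliding maximum. So the total work is $O(n\log n)$.

### 3.1 Privacy Proof

**Theorem 6.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

This rests on one claim, proved in Appendix A.

**Claim 7.** *Fix $n'$, $m'$, the tags and the appended labels. Then $U$ and every $T_j$ have global sensitivity at most $3$.*

*Proof of Theorem 6.* The fixed randomness is independent of the data. Given it, $Z$ is either constant or a maximum of statistics of sensitivity at most $3$. Hence $Z$ has sensitivity at most $3$, and Fact 4 applies. ∎

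### 3.2 Utility Proof

Assume $m\ge C_1m^*$. Together with Fact 4, the next two theorems complete the proof of Theorem 1(a). Their proofs treat $\Lambda$ as an arbitrary positive number.

**Theorem 8.** *If $\mathcal P=\mathcal Q$, then $Z\le0$ with probability at least $1-\beta/2$.*

**Theorem 9.** *If $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$, then $Z\ge13\Lambda$ with probability at least $1-\beta/2$.*

#### 3.2.1 Rudimentary Claims

Observe that
$$m_2+m_3\lesssim m_1+m_4\qquad\text{whenever }n\gtrsim k/\alpha.\tag{2}$$
Thus the reduction of $n$ in Step 1 changes $m^*$ by at most a constant factor. From now on $n$ denotes the reduced value. Rearranging the inequalities $m_i\ll m$ gives
$$m\sqrt{\frac Lk}+\frac k{n\alpha}\left(m\sqrt{\frac Ln}+\Lambda\right)+\Lambda\ell^2+\Lambda\sqrt{\frac mk}\ll kd^2,\qquad\sqrt{mL}+\Lambda\ll kd.\tag{3}$$

**Claim 10.** *(i) If $d\le1$, then $n\le24k/\alpha$. If $d>1$, then $n=m=N$ and $\theta=1/2$.*

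*(ii) If the scan is run, then $d>2$ and $r=c_0kd^4/m>d/2$.*

*(iii) For all $j\le J$ we have $L_j\lesssim V_j$, and hence $L\lesssim\tau_j$.*

The proof is in Appendix B.

Let $\mathcal E$ be the event that $n'\le n$ and $m'\le m$. It fails with probability at most $2e^{-m/6}\le\beta/8$, and it implies $M\le2N$. We analyze the experiment in which $n'$ and $m'$ samples are always available. This agrees with the algorithm on $\mathcal E$.

Let $\mu=(1-\theta)\mathcal P+\theta\mathcal Q$. Send a point $x$ with tag $u$ to $N\big(\mu((-\infty,x))+u\,\mu(\{x\})\big)$. This preserves order and turns the pooled sample into a rate-one Poisson process $t_1<t_2<\cdots$ on $[0,N]$. Given the positions, the labels are independent with $y_i\sim\mathrm{Ber}(\eta(t_i))$, where $\eta:[0,N]\to[0,1]$ is the intensity of the $\mathcal Q$-points.

Continue the process on $(N,\infty)$ with $\eta=\theta$, which produces the appended labels. Define
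$$G(t)=\int_0^t(\theta-\eta(s))\,ds.$$
Then $G'\le\theta$, and $G=0$ on $[N,\infty)$. If $\mathcal P=\mathcal Q$, then $\eta\equiv\theta$. The *rise* of an interval $[a,a']$ is $G(a')-G(a)$.

**Claim 11.** *If $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$, then $[0,N]$ contains $k$ non-overlapping intervals, each of rise exactly $d$ and length at most $N/k$.*

*Proof.* An interval $I\subseteq\mathbb R$ corresponds to an interval of rise $\frac{\theta n}2(\mathcal P(I)-\mathcal Q(I))$, and $\theta n/2\ge m/4$. In any partition, the positive differences make up half of the total discrepancy. So, by compactness, there are at most $k$ non-overlapping intervals of positive rise with total rise at least $m\alpha/8=3kd$. By continuity we can cut from them at least $2k$ pieces of rise exactly $d$. Keep the $k$ shortest. ∎

The next lemma, proved in Appendix B, describes a single window.

**Lemma 12.** *Let $S\sim\mathrm{Bin}(w,p)$ and $B(p)=\mathbb E\phi_w(S)$. Put $\lambda=\theta w$, $\nu=\sqrt{1+\lambda}$, $v=\min\{\lambda,\lambda^2\}$ and $D=w|p-\theta|$. Then $B(\theta)=0$,*
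$$B(p)\gtrsim\frac{D^2}{\nu+D},\qquad\text{and}\qquad\ln\mathbb Ee^{s\phi_w(S)}\le sB(p)+Cs^2(v+B(p))\quad\text{for }|s|\le1.$$

For $w=2^j$ we write $\nu_j$ for $\nu$. Note that $vM/w\le V_j$ on $\mathcal E$. To combine overlapping windows, let $\mathcal F_i$ be the $\sigma$-field generated by $t_1,y_1,\dots,t_i,y_i$.

**Claim 13.** *Suppose $X_i$ is $\mathcal F_{i+w}$-measurable and $\mathbb E[e^{X_i}\mid\mathcal F_i]\le1$ for all $i$. Then $\Pr[\frac1w\sum_{i\le M}X_i>x]\le e^{-x}$.*

*Proof.* The event $\{i\le M\}=\{t_i\le N\}$ lies in $\mathcal F_i$. So along each residue class modulo $w$, the partial products of $e^{X_i\mathbf 1[i\le M]}$ form a nonnegative supermartingale. By Fatou's lemma, the full product has mean at most $1$. Convexity of the exponential, applied across the $w$ classes, gives $\mathbb E\exp(\frac1w\sum_{i\le M}X_i)\le1$. Now apply Markov's inequality. ∎

#### 3.2.2 Proof of Theorem 8

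*Windows.* Given $\mathcal F_i$, we have $S_i\sim\mathrm{Bin}(w,\theta)$. Take $s=c\sqrt{L_j/V_j}$, which is at most $1$ by Claim 10(iii). By Lemma 12, Claim 13 applies to $X_i=s\phi_w(S_i)-Cs^2v$. So on $\mathcal E$, except with probability $e^{-L_j-3}$,
$$T_j\le CsV_j+(L_j+3)/s\le A\tau_j$$
for a suitable constant $A$. These failure probabilities sum to at most $2e^{-3}\beta/(e-1)\le\beta/8$.

*Scan.* Suppose the scan is run, and condition on a value $M\le2m$. The labels are independent fair bits. Every interval of length at most $\lceil r\rceil$ is a disjoint union of dyadic blocks, with at most two of each length $2^i\le2r$. By Minkowski's inequality, every admissible family $\mathcal I$ satisfies
$$\Big(\sum_{I\in\mathcal I}\sigma(I)^4\Big)^{1/4}\le2\sum_{2^i\le2r}\Big(\sum_{I'\text{ dyadic},\,|I'|=2^i}\sigma(I')^4\Big)^{1/4}.$$
There are at most $2m/2^i$ blocks of length $2^i$, and each has $\mathbb E\sigma(I')^4\le4^i$. So the right side has $L^4$-norm at most $C(mr)^{1/4}$.

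Since $\sigma-h\le\sigma^4/h^3$ for all $h>0$, we get $\mathbb EU\le Cmr/d^3=Cc_0kd$, with $C$ independent of $c_0$. Fix $c_0$ so that this is at most $kd/200$. Flipping one label changes $U$ by at most $1$. By McDiarmid's inequality and (3),
$$U\le kd/200+\sqrt{m(L+3)}\le kd/100$$
except with probability $\beta/8$. The total failure probability, including that of $\mathcal E$, is below $\beta/2$. ∎

#### 3.2.3 Proof of Theorem 9

We measure the oscillation of $G$ by
$$\omega(h)=\int_0^\infty\rho\big(G(t+h)-G(t)\big)\,dt,\qquad\rho(x)=\min\{|x|,d\}^2.$$
For $w=2^j$, let $\Gamma$ be a sum of $w+1$ independent standard exponentials, and set
$$\omega_j=\mathbb E\big[\omega(\Gamma)\mathbf 1[\Gamma\le4w]\big],\qquad K_j=(\nu_j+d)(\tau_j+dL+\Lambda).$$
We first show that a large $\omega_j$ is detected. We then show that if all $\omega_j$ are small, so is $\omega$.

**Lemma 14.** *There is a constant $C_2$ such that if $\omega_j\ge C_22^jK_j$, then $T_j-A\tau_j\ge13\Lambda$ on $\mathcal E$, except with probability $\beta/8$.*

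*Proof.* Condition on $\mathcal F_i$ and on $\Gamma=t_{i+w+1}-t_i$. The $w$ points in between are distributed as independent uniform points. Hence $S_i\sim\mathrm{Bin}(w,p)$, where $\theta-p=(G(t_i+\Gamma)-G(t_i))/\Gamma$. If $\Gamma\le4w$, then $D\ge|G(t_i+\Gamma)-G(t_i)|/4$. Lemma 12 therefore gives, for a constant $c\le1$,
$$B(p)\ge\xi_i:=c\,\mathbf 1[\Gamma\le4w]\,\frac{\rho(G(t_i+\Gamma)-G(t_i))}{\nu_j+d}\in[0,d].$$
Write $\mathbb E[\xi_i\mid\mathcal F_i]=\psi(t_i)$. Then $\int_0^N\psi=c\,\omega_j/(\nu_j+d)$.

Let $s=\min\{s_0/(1+d),\sqrt{L/V_j}\}$ for a small constant $s_0$. By Lemma 12, and since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E[e^{-s\phi_w(S_i)}\mid\mathcal F_i]\le e^{Cs^2v}\,\mathbb E[e^{-s\xi_i/2}\mid\mathcal F_i]\le\exp\big(Cs^2v-s\psi(t_i)/4\big).$$
Apply Claim 13 and then Proposition 5(ii), both with $x=L+3$. On $\mathcal E$, except with probability $2e^{-3}\beta\le\beta/8$,
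$$T_j\ge\frac1{4w}\sum_{i\le M}\psi(t_i)-CsV_j-\frac xs\ge\frac{c\,\omega_j}{8w(\nu_j+d)}-C'(\tau_j+dL).$$
The last step uses $L\lesssim\tau_j$. The lemma follows for large $C_2$. ∎

**Lemma 15.** *If $\omega_j<C_22^jK_j$ for all $j\le J$, then $\omega(h)\lesssim2^jK_j$ for all $1\le j\le J$ and $0\le h\le2^j$.*

*Proof.* Since $\sqrt\rho$ is even and subadditive, Minkowski's inequality gives
$$\sqrt{\omega(h+h')}\le\sqrt{\omega(h)}+\sqrt{\omega(h')},\qquad\sqrt{\omega(h)}\le\sqrt{\omega(h+h')}+\sqrt{\omega(h')}.$$
For $j=1$ the density of $\Gamma$ is bounded below on $[1,3]$, so $\int_1^3\omega\lesssim K_1$. Averaging the second inequality over $h'\in[1,2]$ gives $\omega(h)\lesssim K_1$ for $h\le1$. The first inequality extends this to $h\le8$.

For every $w=2^i$ we have $\Pr[\Gamma\ge w]=\Pr[\mathrm{Poi}(w)\le w]\ge1/2$. Also $\Pr[\Gamma>4w]\le3/8$ by Markov's inequality. Hence some $h_i\in[2^i,2^{i+2}]$ has $\omega(h_i)\le8\omega_i$.

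Given $h\le2^j$, greedily subtract copies of $h_j,h_{j-1},\dots,h_1$. Each is used at most $8$ times, and the remainder is at most $8$. Since $K_i\le(1+j-i)K_j$ for $i\le j$, we conclude that
$$\sqrt{\omega(h)}\lesssim\sum_{i\le j}\sqrt{2^iK_i}\lesssim\sqrt{2^jK_j}.\qquad∎$$

*Proof of Theorem 9.* Call one of the $k$ intervals of Claim 11 *steep* if it has a subinterval of length at most $r$ and rise greater than $d/4$. Call it *gentle* otherwise.

**At least half of the intervals are steep.** Since $G'\le\theta$, we have $r>d/(4\theta)$, so the scan is run. Let $E$ be the union of $k'\ge k/2$ witnessing subintervals, one from each steep interval. If such a subinterval holds $t$ sample points, their indices split into at most $1+t/r$ admissible intervals. Thus
$$U\ge\sum_{i:\,t_i\in E}\left(\frac12-y_i-\frac d{16r}\right)-\frac{k'd}{16}.$$
The right side has mean at least $k'(d/4-d/16-d/16)\ge kd/16$. Its summands lie in $[-1,1]$ by Claim 10(ii). Proposition 5(i) and (3) give $U\ge kd/20$ except with probability $\beta/8$. On $\mathcal E$ we then have $Z\ge kd/25\ge13\Lambda$.

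**At least half of the intervals are gentle.** By Lemma 14, it suffices to show that $\omega_j\ge C_22^jK_j$ for some $j$. Suppose not, so that Lemma 15 applies. Put $r_0=r$, $r_1=\max\{1,2r\}$, and $r_{i+1}=2r_i$ for $i\ge1$.

Fix a gentle interval $I=[a,a']$. Its length exceeds $r$. Let $q\ge1$ be the first index with $r_q\ge a'-a$, so that $r_q\le\max\{1,2N/k\}\le2^J$. Take independent points $X_i$ uniform on $[a,a+r_i]$ for $0\le i\le q$, and $Y_i$ uniform on $[a'-r_i,a']$ for $0\le i<q$. Set $Y_q=X_q$.

Gentleness gives $G(Y_0)-G(X_0)\ge d/2$. Each pair $(X_{i-1},X_i)$ or $(Y_{i-1},Y_i)$ has density at most $1/(r_{i-1}r_i)$. Its first point lies in $I$, and its two points are within distance $r_i$. The triangle inequality along the path $X_0,\dots,X_q=Y_q,\dots,Y_0$ yields
$$\frac d2\le2\sum_{i=1}^q\sqrt{e_i(I)},\qquad e_i(I)=\frac1{r_{i-1}r_i}\int_I\int_{t'\ge0,\ |t'-t|\le r_i}\rho\big(G(t')-G(t)\big)\,dt'\,dt.$$
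The intervals do not overlap, so $\sum_Ie_i(I)\le\frac2{r_{i-1}}\sup_{h\le r_i}\omega(h)$.

Take the Euclidean norm over the gentle intervals, round each $r_i$ up to the next $2^j$ with $j\ge1$, and apply Lemma 15. Each $j$ arises at most twice. Moreover $2^j/r_{i-1}\le4$, except when $i=1$ and $r<1/2$, in which case $j=1$. Therefore
$$\sqrt k\,d\lesssim\mathbf 1[r<1/2]\sqrt{K_1/r}+\sum_{j\le J:\ 2^j\ge r}\sqrt{K_j}.\tag{4}$$
We show that the right side is $\ll\sqrt k\,d$, which is a contradiction for large $C_1$.

*Case $d\le1$.* Here $n\le24k/\alpha$ and $r\ge n\alpha/(96k)$. Claim 10(iii) and the bound $\nu_j^2V_j\le2m\theta2^j$ give
$$K_j\lesssim\sqrt{m\theta2^jL_j}+\nu_j\Lambda.$$
So both $K_1$ and $K_1/r$ are $\lesssim\frac k{n\alpha}(m\sqrt{L/n}+\Lambda)\ll kd^2$ by (3). This settles $J=1$.

If $J\ge2$, then $2^J<4N/k\lesssim1/\alpha$ and $\theta2^J<2m/k$. Let $J_0$ be the number of $j\le J$ with $\theta2^j\le1$. Using $L_j\le L+J+1-j$ and summing geometric series,
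$$\sum_{j\le J}\sqrt{K_j}\lesssim\big(m\sqrt{L/k}\big)^{1/2}+\sqrt\Lambda\,\big(J_0+(m/k)^{1/4}\big).$$
We have $2^{J_0}\le\min\{2^J,1/\theta\}$. Also $1/\theta\lesssim k/(\alpha m)\lesssim\sqrt{k/\Lambda}$, because $m\gtrsim m_4$. So $J_0\lesssim\ell$, and (3) applies.

*Case $d>1$.* Here $N=m$ and $r>1/2$. Put $W=m/k$, so that $2^J\le4W$. A gentle interval exists, so $c_0d^4/W\le r\le W$. Thus $d^2\lesssim W$, which means $m\alpha^2\lesssim k$. Since $m\gtrsim m_1$, it follows that $L\lesssim k$ and $dL\lesssim\sqrt{mL}$.

For $r\le2^j\le4W$, both $d$ and $\nu_j$ are $\lesssim(W2^j)^{1/4}$. Hence $K_j\lesssim(W2^j)^{1/4}(\sqrt{mL_j}+\Lambda)$. Summing as before, the right side of (4) is
$$\lesssim\big(m\sqrt{L/k}+\Lambda\sqrt{m/k}\big)^{1/2}\ll\sqrt k\,d.\qquad∎$$

## 4 Lower Bounds

This section proves Theorem 1(b). Fix a tester that has error $\beta$ on distributions with densities and is $(\epsilon,\delta)$-DP with respect to the $\mathcal Q$-sample. We show that $m\gtrsim m_i$ for each $i$.

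Testing uniformity on $k$ points, with $L_1$ distance $\alpha$ and error $\beta$, requires $\Omega((\sqrt{kL}+L)/\alpha^2)$ samples even without privacy [9]. Spreading the $k$ points over $k$ equal cells of $[0,1]$ gives $m\gtrsim m_1$.

For the privacy terms we use a version of the coupling bound of [1] that keeps track of $\beta$ and $\delta$. A related transport inequality appears in [17].

**Lemma 16.** *Let $f$ be the probability of outputting ALT. Let $D_0,D_1$ be jointly distributed inputs with the same $\mathcal P$-sample, such that $\mathbb Ef(D_0)\le\beta$ and $\mathbb Ef(D_1)\ge1-\beta$. Then their expected Hamming distance is at least $\Lambda/6$.*

*Proof.* Put $x=1/(\beta+\delta/\epsilon)$ and $F=\ln(1+xf)$. Since $x\delta\le e^\epsilon-1$, privacy implies that $F$ changes by at most $\epsilon$ between neighbors. By concavity, $\mathbb EF(D_1)\ge\frac23\ln(1+x)$ and $\mathbb EF(D_0)\le\ln(1+x\beta)$. As $x\beta\le1$ and $\beta\le1/3$, we have $(1+x\beta)^2\le1+x$. So the two means differ by at least $\frac16\ln(1+x)=\epsilon\Lambda/6$. ∎

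### 4.1 A Known Reference Distribution

In this subsection $\mathcal P$ is uniform on $[0,1]$. Giving $\mathcal Q$ density $1\pm\alpha$ on the two halves yields a coupling of cost $m\alpha/2$. Hence $m\gtrsim m_6$.

In the next two constructions, $\mathcal Q$ is obtained by perturbing $\mathcal P$ independently inside $K$ disjoint cells, keeping the mass of each cell. We couple the null and alternative samples so that every point lies in the same cell in both, and points outside the cells coincide. It remains to couple the $t$ points of each cell. The first construction is that of [1, 20].

**Claim 17.** *$m\gtrsim m_5+\sqrt{k\Lambda}/\alpha$.*

*Proof.* Use $K=\lfloor k/2\rfloor$ cells of length $1/K$. The halves of each cell get densities $1+\alpha$ and $1-\alpha$, in random order. The $\mathcal A_k$-distance is $\alpha$.

Given $t$ points in a cell, the likelihood ratio is an increasing function of the larger of the two counts. So this count is stochastically larger under the alternative. Both laws are invariant under permuting the points and swapping the halves. We can therefore couple them by moving random points from the minority half to the majority half. The expected cost is $\Phi(\frac{1+\alpha}2)-\Phi(\frac12)$, where $\Phi(p)=\mathbb E\max\{S,t-S\}$ for $S\sim\mathrm{Bin}(t,p)$.

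This cost is $0$ for $t\le1$. For $t\ge2$ we have $\Phi'(1/2)=0$, and for $p\in[1/4,3/4]$,
$$\Phi''(p)\le2t(t-1)\max_i\Pr[\mathrm{Bin}(t-2,p)=i]\lesssim(t(t-1))^{3/4}\le t(t-1).$$
Since $\mathbb E\,t(t-1)\le(m/K)^2$, Jensen's inequality and Lemma 16 give $\Lambda\lesssim\alpha^2k\min\{(m/k)^{3/2},(m/k)^2\}$. ∎

To gain the factor $\ell$, we use a perturbation whose primitive has a logarithmic peak while its autocorrelation has bounded $L_1$-norm. The peak determines the $\mathcal A_k$-distance, and the autocorrelation determines the coupling cost.

**Lemma 18.** *$m\gtrsim m_4$.*

*Proof.* Let $x=\min\{1/\alpha,k/\Lambda\}$. By Claim 17 we may assume that $x$ exceeds a large constant. Then $k$ is also large, because $\Lambda\ge\ln2$. We may further assume $m\le m_4$.

Use $K=\lfloor k/3\rfloor$ cells of length $z=1/\max\{m,K\}$. Put $R=\lceil x^{1/4}\rceil$ and
$$g(u)=2\sum_{j=1}^{R-1}\sqrt{1-j/R}\,\sin(2\pi ju),\qquad H=\int_0^{1/2}g=\sum_{j<R,\ j\text{ odd}}\frac{2\sqrt{1-j/R}}{\pi j}\gtrsim\ell.$$
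Let $a=\alpha/(KzH)$. Our assumptions give $a\lesssim\max\{\sqrt{\Lambda/k},\alpha\}\le x^{-1/2}$. Hence $|ag|\le2aR\le1$ and $a^2R^4\lesssim1$.

Parametrize each cell by $u\in[0,1)$. Give it density $1+\xi ag(u-\chi)$, with an independent uniform sign $\xi$ and uniform shift $\chi\in[0,1)$. One of the two half-circles with endpoint $\chi$ is an interval of the cell, and its discrepancy is $zaH=\alpha/K$. As $2K+1\le k$, the $\mathcal A_k$-distance is always at least $\alpha$.

The joint density of $t$ points in a cell is
$$\sum_{S\subseteq[t],\ |S|\text{ even}}a^{|S|}\,\mathbb E_\chi\prod_{i\in S}g(u_i-\chi).$$
For a pair of points,
$$\mathbb E_\chi\,g(u-\chi)g(u'-\chi)=2\sum_{j<R}(1-j/R)\cos(2\pi j(u-u'))=F_R(u-u')-1,$$
where $F_R$ is the Fejér kernel. This kernel is nonnegative and has integral $1$, so each pair term has $L_1$-norm at most $2a^2$. Each term with $|S|\ge4$ is bounded by $(2aR)^4\lesssim a^2$.

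The total variation distance from the null is thus $0$ for $t\le1$, and $O(2^ta^2)$ in general. Use a maximal coupling in each cell. Since $mz\le1$, Lemma 16 gives
$$\Lambda\lesssim Ka^2\sum_{t\ge2}t\,2^t\frac{(mz)^t}{t!}\lesssim Ka^2(mz)^2\lesssim\frac{m^2\alpha^2}{k\ell^2}.\qquad∎$$

### 4.2 An Unknown Reference Distribution

It remains to treat $m_2$ and $m_3$. By (2) we may assume $n\le k/\alpha$. We may also assume $k\ge500$, since otherwise $n\ge m\gtrsim m_1\gtrsim k/\alpha$ and (2) applies again.

Following [11], we first pass to a tester that sees only the sorted label string. We check that this reduction preserves privacy.

**Lemma 19.** *There is a $[0,1]$-valued function $f$ on strings with $n$ zeros and $m$ ones such that:*

*(i) $f(y')\le e^\epsilon f(y)+\delta$ whenever $y'$ is obtained from $y$ by moving a single one.*

*(ii) Outputting ALT with probability $f(y)$ is a tester with error $\beta$ on atomless distributions.*

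*Proof.* Let $S\subset\mathbb N$ have size $n+m$. Label its elements in increasing order by $y$, add independent uniform $[0,1)$ noise to each, and present each sample in random order. Let $f_S(y)$ be the resulting probability of ALT.

Fix $\gamma>0$, and color $S$ by the vector $f_S$ rounded to multiples of $\gamma$. Ramsey's theorem gives an infinite set $\mathcal H\subseteq\mathbb N$ and a function $f^\gamma$ with $|f_S-f^\gamma|\le\gamma$ for all $S\subset\mathcal H$.

Two strings as in (i) are realized by neighboring inputs on $n+m+1$ elements of $\mathcal H$. So $f^\gamma$ satisfies (i) up to $O(\gamma)$.

Given atomless $\mathcal P,\mathcal Q$, refine a partition attaining their $\mathcal A_k$-distance until the probability that any two samples share an interval is at most $\gamma$. Move the mass of the $i$-th interval uniformly onto $[h,h+1)$, where $h$ is the $i$-th element of $\mathcal H$. This preserves equality and does not decrease the $\mathcal A_k$-distance. So $f^\gamma$ satisfies (ii) up to $2\gamma$. Take a limit point of $f^\gamma$ as $\gamma\to0$. ∎

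Lemma 16 applies to this $f$, with distance measured in moves. We may also let $\mathcal Q$ have finitely many atoms when $\mathcal P$ has none. Indeed, opening each atom into a new interval of $\mathcal P$-mass zero keeps the law of the string and does not decrease the distance.

**Lemma 20.** *$m\gtrsim m_3$.*

*Proof.* Let $\mathcal P$ be uniform on $[0,1]$, and take $K=\lfloor k/3\rfloor$ disjoint cells of length $z=\alpha/K$. Form $\mathcal Q$ by collapsing the mass of each cell to a uniformly random point of that cell. The $\mathcal A_k$-distance is at least $\alpha$.

To couple, draw a null input and, in each cell, move all $\mathcal Q$-points to the position of the first one drawn. These moves affect the string only if the cell also holds a $\mathcal P$-point. The expected number of moves that matter is at most $K(mz)^2nz$. Lemma 16 gives $\Lambda\lesssim m^2n\alpha^3/k^2$. ∎

**Lemma 21.** *$m\gtrsim m_2$.*

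*Proof.* Let $K=\lfloor k/5\rfloor$, $\bar n=100n$, $\bar m=100m$ and $z=8\alpha/K$. Take $\bar n+K$ disjoint cells. Independently, each is *light*, of weight $z$, with probability $K/(\bar n+K)$. Otherwise it is *heavy*, of weight $1/\bar n$.

Both distributions give the cells masses proportional to their weights. Under the null, both are uniform in every cell. Under the alternative, $\mathcal Q$ is collapsed to a uniformly random point in each light cell. From a cell of weight $u$, draw $\mathrm{Poi}(\bar nu)$ points of $\mathcal P$ and $\mathrm{Poi}(\bar mu)$ points of $\mathcal Q$, and reveal the cell's word of sorted labels.

These words suffice to run $f$. Concatenate them and keep $n$ random zeros and $m$ random ones, answering NULL if there are too few. Under the null, ALT has probability at most $\beta$.

By Chebyshev's inequality, with probability at least $0.92$ the numbers of light and heavy cells are within a factor $2$ of their means. The total weight then lies in $[1/2,4]$, so under the alternative the $\mathcal A_k$-distance is at least $(K/2)z/4=\alpha$. Given such cells, there are enough points with probability at least $0.94$. So under the alternative, ALT has probability at least $0.92\cdot0.94\cdot\frac23>\frac12$. By data processing, the KL divergence of the alternative words from the null words is at least
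$$\tfrac12\ln\frac1{4\beta(1-\beta)}\gtrsim L.$$

We now bound this divergence from above. Consider words with $i$ zeros and $j$ ones. In a light cell, the two hypotheses give such words the same probabilities unless $i\ge1$ and $j\ge2$. Under either hypothesis, their total probability in a light cell is at most $(\bar nz)^i(\bar mz)^j/(i!\,j!)$. In a heavy cell, each such word has probability at least $e^{-2}(m/n)^j/(i+j)!$.

The cells are independent, so bounding KL by $\chi^2$ in each cell gives
$$L\lesssim\frac{K^2}{\bar n}\sum_{i\ge1,\,j\ge2}\left(\frac{(\bar nz)^i(\bar mz)^j}{i!\,j!}\right)^2(i+j)!\left(\frac nm\right)^j\le\frac{K^2}{\bar n}\sum_{i\ge1}\frac{(2\bar n^2z^2)^i}{i!}\sum_{j\ge2}\frac{(2\bar m\bar nz^2)^j}{j!}.$$
Since $\bar mz\le\bar nz\lesssim1$, the right side is $\lesssim K^2m^2n^3z^6\lesssim m^2n^3\alpha^6/k^4$. ∎

This completes the proof of Theorem 1.

## 5 Applications

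**Identity testing.** To prove Corollary 3, simulate $\max\{m,\lceil k/\alpha\rceil\}$ samples from the known $\mathcal P$, and apply Theorem 1(a) together with (2). The lower bounds $m_1,m_4,m_5,m_6$ were proved with $\mathcal P$ fixed and uniform, so they apply unchanged.

**Unknown $k$ and $\alpha$.** A maximum of statistics has no larger sensitivity than its members, so adaptation leaves the privacy terms unchanged. Kim [17] found the same behavior for unknown Hölder smoothness.

**Corollary 22.** *There is an $(\epsilon,\delta)$-DP tester that is given neither $k$ nor $\alpha$ and has error $\beta$ for all $(k,\alpha)$ with $m\ge Cm^*$. Here $m^*$ is evaluated with $L'=L+O(\log\log m)$ in place of $L$, and with $\Lambda$ unchanged.*

*Proof.* There are $s=O(\log^2m)$ pairs of powers of two $(k',1/\alpha')$ with $2\le k'\le m^2$ and $8\le1/\alpha'\le m$. Put $L'=L+\ln s$. Compute $Z$ with parameter $L'$ for each pair that satisfies $m\ge C_1m^*$, and apply Step 6 to the maximum. If no pair qualifies, output NULL.

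Privacy follows as in Theorem 6. Under the null, use Theorem 8 and a union bound. Under the alternative, round $k$ and $1/\alpha$ up to powers of two. This changes $m^*$ by a constant factor, so Theorem 9 applies to that pair. ∎

**Structured families.** Suppose all pairs in a family satisfy $\|\mathcal P-\mathcal Q\|_1\le\|\mathcal P-\mathcal Q\|_{\mathcal A_k}+\alpha/2$. Then Algorithm 1, run with distance $\alpha/2$, tests equivalence in $L_1$ within that family. Table 1 uses the values of $k$ from [11, 19]. Substituting them into Theorem 1(a) also gives bounds for unequal sample sizes and small error. We do not claim optimality within each family.

*Table 1: Pure-DP equivalence testers in $L_1$, for $n=m$ and $\beta=1/3$.*

| Family | Intervals | Upper bound, up to a constant |
|---|---|---|
| $t$-piecewise degree $s$, with $u=t(s+1)$ | $O(u)$ | $\frac{u^{4/5}}{\alpha^{6/5}}+\frac{u^{1/2}}{\alpha^2}+\frac{u^{2/3}}{\alpha\epsilon^{1/3}}+\frac{u^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |
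| log-concave | $O(1/\sqrt\alpha)$ | $\frac1{\alpha^{9/4}}+\frac1{\alpha^{3/2}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |
| $t$-mixture of log-concave | $O(t/\sqrt\alpha)$ | $\frac{t^{4/5}}{\alpha^{8/5}}+\frac{t^{1/2}}{\alpha^{9/4}}+\frac{t^{2/3}}{\alpha^{4/3}\epsilon^{1/3}}+\frac{t^{1/3}}{\alpha^{3/2}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |
| $t$-modal on $[D]$, with $u=t\log D$; monotone hazard rate on $[D]$, with $u=\log(D/\alpha)$ | $O(u/\alpha)$ | $\frac{u^{4/5}}{\alpha^2}+\frac{u^{1/2}}{\alpha^{5/2}}+\frac{u^{2/3}}{\alpha^{5/3}\epsilon^{1/3}}+\frac{u^{1/3}}{\alpha^{5/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |

## A Missing Proofs — Privacy

*Proof of Claim 7.* Neighboring inputs give strings $y,y'$ that are equal or differ by moving one label. By symmetry, suppose that it moves from position $a$ to position $a'>a$. For $a\le t<a'$, the $t$-th prefix sum changes by $y_{t+1}-y_a$. The other prefix sums do not change. These changes all lie in $\{0,1\}$ or all lie in $\{-1,0\}$, so $|S'_i-S_i|\le1$ for every $i$.

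There are three kinds of windows.

- Windows disjoint from $[a,a']$ do not change.
- Windows inside $[a,a'-1]$ satisfy $S'_i=S_{i+1}$. Their total change telescopes to a difference of two values of $\phi_w$, which is at most $w$ in absolute value.
- Every other window contains position $a-1$ or position $a'$. There are at most $2w$ of these, and each term changes by at most $1$.

Dividing by $w$ shows that $T_j$ changes by at most $3$.

For $U$, view the move as a deletion followed by an insertion. A deletion lowers the value of a family by at most $1/2$. If a label is inserted inside an interval of the family, drop that interval's last element to restore its length. This costs at most $1$ in total. So $U$ falls by at most $3/2$, and by symmetry it rises by at most $3/2$. ∎

## B Missing Proofs — Utility

*Proof of Claim 10.* Part (i) follows from Step 1, since $d\le1$ is equivalent to $m\le24k/\alpha$.

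For (ii), the inequality $c_0kd^4/m>d/(4\theta)\ge d/2$ gives $d^3>m/(2k)\ge12d$. Hence $d>2$.

For (iii), we first check that $L\lesssim m\theta$. This is clear if $n=m$. Otherwise $n\le2k/\alpha$, and $m\theta\ge m^2\alpha/(4k)\gtrsim L$ because $m\gtrsim m_1$. So $L_j\le2^jL\lesssim m\theta2^j$. Also $N/k\le m+2/\alpha\lesssim m$, which gives $L_j\le L+J\lesssim m$. ∎

*Proof of Lemma 12.* **The mean.** By definition, $B(p)=\Psi(p)-\Psi(\theta)-\Psi'(\theta)(p-\theta)$. Differentiating the binomial expectation twice gives
$$\Psi''(p)=w(w-1)h(p),\qquad h(p)=\Pr[\mathrm{Bin}(w-2,p)=b].$$
Since $b$ is a mode of $\mathrm{Bin}(w-2,\theta)$, Chebyshev's inequality gives $h(\theta)\gtrsim1/\nu$. Suppose $D\le\nu/4$, so that $p\le3/4$.

- If $b=0$, then $\nu\le2$ and $|(\ln h)'(p)|\le4w$.
- If $b\ge1$, then $\lambda\ge1$ and $wp\ge\lambda/2\ge\nu^2/4$. Hence
$$|(\ln h)'(p)|=\frac{|b-(w-2)p|}{p(1-p)}\le\frac{4(1+\nu/4)}p\lesssim\frac w\nu.$$

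In both cases $h\gtrsim1/\nu$ throughout this range, so $B(p)\gtrsim D^2/\nu$ there. Convexity then gives $B(p)\gtrsim D$ for $D>\nu/4$.

**The exponential moment.** Let $\lambda'=wp$. First suppose $\max\{\lambda,\lambda'\}\ge1$. Reveal the $w$ Bernoulli variables one at a time. As $\phi_w$ is $1$-Lipschitz, the Doob martingale has increments bounded by $1$, each of conditional variance at most $p$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\ln\mathbb Ee^{s\phi_w(S)}\le sB(p)+s^2\lambda'.$$
If $\lambda'\le2\lambda$, then $\lambda\ge1/2$ and $\lambda'\le4v$. Otherwise $\lambda'\ge1$ and $D\ge\lambda'/2\gtrsim\nu$, so $\lambda'\lesssim B(p)$.

Now suppose $\lambda,\lambda'<1$. Then $b=0$, $\Psi(\theta)\le\lambda^2$ and $\Psi'(\theta)/w\le\lambda$. So $|\phi_w(0)|$ and $|\phi_w(1)|$ are at most $2\lambda$, and $|\phi_w(i)|\le i+1$ for all $i$. Since $\Pr[S=i]\le(\lambda')^i/i!$,
$$\mathbb E\big[\phi_w(S)^2e^{|\phi_w(S)|}\big]\lesssim\lambda^2+(\lambda')^2\lesssim v+D^2\lesssim v+B(p).$$
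The inequality $e^x\le1+x+x^2e^{|x|}$ completes the proof. ∎
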